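# Nonnegative Gauge Norms via Ordinary Rank

Claude

*Autonomous unpublished manuscript*

**Abstract.** The norm that Bugg, Chen and Aswani use for nonnegative tensor completion is at most the nonnegative rank times the largest entry. This paper asks whether a function of the ordinary rank can replace the nonnegative rank. We study matrices and the $\ell_q$ versions of the norm, where $q=\infty$ is the original and $q=2$ is the nonnegative nuclear norm. We prove that for $q=2$ the replacement is possible if and only if the rank is at most 14, and that for $q=\infty$ it fails from rank 15 on. At large rank $k$, the critical exponent is $q=1+(2+o(1))/\sqrt k$. As a consequence, the worst-case error in approximating a nonnegative rank-$k$ matrix by the original norm ball of radius $\lambda$, or by $\lambda$ nonnegative rank-1 terms, decays as $\lambda^{-\Theta(1/\sqrt k)}$.

## 1 Introduction

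A nonnegative matrix has two ranks. Its ordinary rank counts the rank-1 terms needed to write it, and its nonnegative rank, $\operatorname{rank}_+$, requires those terms to be nonnegative. Bugg et al. (2021) complete nonnegative tensors by least squares over a ball $\mathcal C_\lambda=\{\|\psi\|_+\le\lambda\}$, where $\|\cdot\|_+$ is the gauge of the convex hull of the 0-1 rank-1 tensors. Their choice of $\lambda$ rests on their Proposition 2.4:
$$\|\psi\|_{\max}\le\|\psi\|_+\le\operatorname{rank}_+(\psi)\,\|\psi\|_{\max}.$$
We ask what remains of this inequality when $\psi$ is nonnegative and only its ordinary rank is small.

### 1.1 Past Approaches to Comparing the Ranks

The two ranks agree up to rank two (Cohen and Rothblum, 1993), but nonnegative rank is unbounded at rank three (Beasley and Laffey, 2009). For $r\times r$ matrices their ratio can be $r^{1-o(1)}$ (Kwan et al., 2022). These results do not decide our question, since a bounded norm allows arbitrarily many terms.

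Gauge norms have mainly served as lower bounds on nonnegative rank. The displayed inequality is the hyperplane separation bound (see Rothvoss, 2017), and its Euclidean analogue is due to Fawzi and Parrilo (2015). The closest result at fixed rank comes from quantum information. De Gois et al. (2026) show that finite classical communication can simulate a quantum system of dimension three, but not one of dimension four. The transition probabilities in these cases have ranks 9 and 16, and a simulation with $N$ messages bounds their gauge norm by $N$.

For approximating general nonnegative matrices of rank $k$, covering arguments in the style of Dudley (1974) give error exponents of order $1/k$. Square-root dependence on rank appears in communication bounds for Boolean matrices (Lovett, 2016) and in the reweighting method of Barak et al. (2017). We know of no earlier approximation exponent of order $1/\sqrt k$ for this problem.

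### 1.2 Contributions

This paper places $\|\cdot\|_+$ in a family $\|\cdot\|_{+,q}$ and studies when $\|\psi\|_{+,q}\le C(k,q)\|\psi\|_q$ holds for all nonnegative matrices of rank $k$, of any size. We prove that it holds if $q\le2$ and $1-1/q<2\sqrt{k-1}/k$. It fails if $k\ge16$ and $1-1/q>2/\lfloor\sqrt k\rfloor$. At $q=2$, a quaternionic example of rank 15 makes the threshold exact. We then determine, up to an absolute constant, the exponent in the approximation error of $\mathcal C_\lambda$.

Our approach is to rescale rows and columns by opposite random perturbations. Random reweighting is familiar from stochastic localization (Eldan, 2013) and from Barak et al. (2017). Here it contracts an operator norm, and the remainder it leaves is a rescaled entrywise square. Repeating the step reaches high entrywise powers, which are easy to decompose. The negative results adapt the failure of spectral synthesis found by Schwartz (1948), in the tensor and operator form of Varopoulos (1967) and Arveson (1974).

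## 2 Norms for Nonnegative Matrices

Consider $\psi\in\mathbb R_+^{r_1\times r_2}$. We write $\|\psi\|_q$ for its entrywise $\ell_q$ norm and $\circ$ for the entrywise product. All powers are entrywise. A *rescaling* of $\psi$ is a matrix $(u\otimes v)\circ\psi$ with $u,v\ge0$. Rescaling does not increase rank. The exponent conjugate to $q$ is $P=q/(q-1)$.

### 2.1 A Family of Gauge Norms

For $1\le q\le\infty$, define
$$\|\psi\|_{+,q}=\min\Big\{\sum_i\|a_i\|_q\|b_i\|_q\ :\ \psi=\sum_ia_i\otimes b_i,\ \ a_i,b_i\ge0\Big\}.$$
Proposition 2.1 of Bugg et al. (2021) gives $\|\cdot\|_{+,\infty}=\|\cdot\|_+$, and $\|\cdot\|_{+,2}$ is the norm of Fawzi and Parrilo (2015). Every nonnegative decomposition satisfies $\sum_i\|a_i\otimes b_i\|_q^q\le\|\psi\|_q^q$. The triangle and Hölder inequalities therefore give
$$\|\psi\|_q\le\|\psi\|_{+,q}\le\operatorname{rank}_+(\psi)^{1-1/q}\|\psi\|_q.\tag{1}$$
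Multiplying two decompositions gives
$$\|\varphi\circ\omega\|_{+,q}\le\|\varphi\|_{+,q}\|\omega\|_+.\tag{2}$$
Our question is whether
$$\Gamma_q(k)=\sup\{\|\psi\|_{+,q}/\|\psi\|_q\ :\ \psi\ge0,\ 1\le\operatorname{rank}\psi\le k\}$$
is finite, where the supremum is over all matrix sizes.

We also use the operator norm $V(\psi)=\max\{A^\top\psi B:\|A\|_P,\|B\|_P\le1\}$. It satisfies $\|\psi\|_{\max}\le V(\psi)\le\|\psi\|_q$.

**Proposition 2.1.** *If $\psi\ge0$ has rank at most $k$, then $\psi_{xy}=\langle\xi_x,\zeta_y\rangle$ for vectors in $\mathbb R^k$ satisfying $\|(\xi_{x,i})_x\|_q\le V(\psi)$ and $\|(\zeta_{y,i})_y\|_q\le1$ for each $i$. Consequently $\psi=(u\otimes v)\circ\omega$, where $\|u\|_q\|v\|_q\le k^2V(\psi)$ and $\omega$ is a rescaling of $\psi$ with entries in $[0,1]$.*

*Proof.* Take an Auerbach basis $g_i$ of the row space in $\ell_q$, and extend its dual functionals to unit vectors $g_i^*\in\ell_P$. Then $\psi=\sum_i(\psi g_i^*)\otimes g_i$, which proves the first claim. For the second, take the Euclidean lengths $u_x=|\xi_x|$ and $v_y=|\zeta_y|$. ∎

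**Corollary 2.2.** *If $q<q'$, then $\Gamma_q(k)\le k^2\Gamma_{q'}(k)$.*

*Proof.* It suffices to show $\|(u\otimes v)\circ\omega\|_{+,q}\le\Gamma_{q'}(k)$ when $\|u\|_q=\|v\|_q=1$. The matrix $(u\otimes v)^{q/q'}\circ\omega$ has $\ell_{q'}$ norm at most one. Multiply its optimal decomposition by $(u\otimes v)^{1-q/q'}$, and use Hölder's inequality $\|u^{1-q/q'}\circ a\|_q\le\|a\|_{q'}$ on each side. ∎

### 2.2 Entrywise Powers

Our first bound uses a Whitney decomposition around the zero entries. Enclosing separated groups of rows and columns in simple polytopes is also a key step in Kwan et al. (2022).

**Proposition 2.3.** *If $\omega$ has rank at most $k$ and entries in $[0,1]$, then $\|\omega^{2k+1}\|_+\le(8k4^k)^{2k+1}$.*

*Proof.* Proposition 2.1 with $q=\infty$ gives $\omega_{xy}=\langle\xi_x,\zeta_y\rangle$ with $\xi_x,\zeta_y\in[-1,1]^k$. Partition this cube dyadically, so that level $j$ has $2^{jk}$ cubes of side $2^{1-j}$. Call a pair of cubes at the same level *good* if the inner product is nonnegative on the product of their closures. The pair at level zero is not good. Every positive entry of $\omega$ belongs to exactly one maximal good pair.

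Consider a maximal good pair at level $j$. The inner product takes a negative value on the parent pair and oscillates there by at most $8k2^{-j}$. It therefore lies in $[0,8k2^{-j}]$ on the good pair. Write $\xi_x$ and $\zeta_y$ as convex combinations of the vertices of their cubes. This expresses the corresponding submatrix as a sum of $4^k$ nonnegative rank-1 terms, so its norm $\|\cdot\|_+$ is at most $8k4^k2^{-j}$. By (2),
$$\|\omega^{2k+1}\|_+\le\sum_{j\ge1}2^{2jk}(8k4^k2^{-j})^{2k+1}=(8k4^k)^{2k+1}.\qquad∎$$

## 3 Upper Bounds via Ordinary Rank

Throughout this section we assume
$$k\ge2,\qquad1<q\le2,\qquad1-\frac1q<\frac{2\sqrt{k-1}}k.\tag{3}$$
Then $P\ge2$, and the last condition is equivalent to $(k-1)(P-\sqrt{P^2-1})^2<1$.

### 3.1 Contracting a Markov Kernel

The threshold in (3) comes from the following second-order calculation.

**Proposition 3.1.** *Let $\mu,\nu$ be probability measures. Let $T=\sum_{i\le k'}\sigma_if_i\otimes g_i$ be the singular value decomposition of a nonnegative kernel in $L^2(\mu\otimes\nu)$, with $k'\le k$, $f_1=g_1=1$ and $1=\sigma_1>\sigma_2$. (Set $\sigma_2=0$ if $k'=1$.) For signs $s_i$, put $t_i=s_i\sqrt{\sigma_i}$ and*
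$$a=1+\epsilon\mathbf 1_{X_\epsilon}\sum_it_if_i,\qquad b=1-\epsilon\mathbf 1_{Y_\epsilon}\sum_it_ig_i,$$
*where $X_\epsilon=\{\sum_i|f_i|\le1/(2\epsilon)\}$ and $Y_\epsilon=\{\sum_i|g_i|\le1/(2\epsilon)\}$. For all small $\epsilon>0$ and every choice of signs,*
$$\sup_{\alpha,\beta\ne0}\frac{\langle a\alpha,T(b\beta)\rangle}{\|\alpha\|_{L^P(\mu)}\|\beta\|_{L^P(\nu)}}<1.$$

*Proof.* Otherwise there are fixed signs, a sequence $\epsilon\to0$, and functions $\alpha,\beta\ge0$ with
$$\langle a\alpha,T(b\beta)\rangle\ge(1-\epsilon^3)\|\alpha\|_P\|\beta\|_P.\tag{4}$$
Normalize them as $\alpha=1+\phi$ and $\beta=1+\chi$, with $\phi,\chi$ of mean zero. Let $\phi_i=\langle\phi,f_i\rangle$, $\chi_i=\langle\chi,g_i\rangle$ and $\delta=\epsilon+\|\phi\|_2+\|\chi\|_2$.

We first show $\delta\to0$. Since $a,b\to1$ boundedly, the kernel $aTb$ converges to $T$ in $L^2$. Hence (4) implies
$$(1-o(1))\|\alpha\|_2\|\beta\|_2\le\langle\alpha,T\beta\rangle\le(1+\sigma_2^2\|\phi\|_2^2)^{1/2}\|\beta\|_2.$$
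As $\sigma_2<1$, this forces $\|\phi\|_2\to0$. The same argument applies to $\chi$.

Next we expand the left side of (4). Square integrability gives $\int_{X_\epsilon^c}\sum_i|f_i|\,d\mu=o(\epsilon)$, and dominated convergence gives $\|(a-1)f_i\|_2\to0$. Thus
$$\langle a\alpha,f_1\rangle=1+\epsilon t_1+\epsilon\sum_{i\ge2}t_i\phi_i+o(\epsilon\delta),\qquad\langle a\alpha,f_i\rangle=\epsilon t_i+\phi_i+o(\delta)\quad(i\ge2).$$
The expansions for $b\beta$ have $-\epsilon$ and $\chi_i$ in place of $\epsilon$ and $\phi_i$. Therefore
$$\langle a\alpha,T(b\beta)\rangle=1-\epsilon^2+\sum_{i\ge2}\big[-\epsilon^2\sigma_i^2+\epsilon t_i(1-\sigma_i)(\phi_i-\chi_i)+\sigma_i\phi_i\chi_i\big]+o(\delta^2).\tag{5}$$
Using $\|\cdot\|_P\ge\|\cdot\|_2$ in (4) now gives
$$\tfrac12(1-\sigma_2)(\|\phi\|_2^2+\|\chi\|_2^2)\le O(\epsilon\delta)+o(\delta^2),$$
so $\delta=O(\epsilon)$.

For a sharper bound on the right side of (4), put $h=(P-1)\sum_{i\ge2}\phi_if_i$. This function has mean zero and lies in a fixed finite-dimensional subspace of $L^2$. Since $0\le|1+t|^q-1-qt\le Ct^2$ for all real $t$, dominated convergence gives $\|1+h\|_q=1+\frac{q-1}2\|h\|_2^2+o(\epsilon^2)$. By Hölder's inequality and $(q-1)(P-1)=1$,
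$$\|\alpha\|_P\ge\frac{\langle\alpha,1+h\rangle}{\|1+h\|_q}=1+\frac{P-1}2\sum_{i\ge2}\phi_i^2+o(\epsilon^2).$$
The same holds for $\beta$. Because $P-1\ge\sigma_i$, we also have
$$\tfrac{P-1}2(\phi_i^2+\chi_i^2)-\sigma_i\phi_i\chi_i\ge\tfrac{P-1+\sigma_i}4(\phi_i-\chi_i)^2.$$
Substitute these bounds and (5) into (4), maximize over each $\phi_i-\chi_i$, and divide by $\epsilon^2$. In the limit,
$$1\le\sum_{i\ge2}\frac{\sigma_i\,(1-(P+1)\sigma_i)}{P-1+\sigma_i}.\tag{6}$$
With $w=P-1+\sigma_i$, the $i$-th summand equals
$$2P^2-1-(P+1)w-\frac{(P-1)P^2}w.$$
By the arithmetic-geometric mean inequality this is at most $(P-\sqrt{P^2-1})^2$. There are at most $k-1$ summands, so (6) contradicts (3). ∎

### 3.2 Making the Contraction Uniform

We obtain a contraction factor independent of the matrix by compactness. Let $S$ be the unit sphere of $\mathbb R^k$. For finite Borel measures $\mathsf m,\mathsf n$ on $S$, define
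$$V(\mathsf m,\mathsf n)=\max\Big\{\iint\langle\xi,\zeta\rangle A(\xi)B(\zeta)\,d\mathsf m\,d\mathsf n\ :\ \|A\|_{L^P(\mathsf m)},\|B\|_{L^P(\mathsf n)}\le1\Big\}.$$
The vectors $\int\xi A\,d\mathsf m$ form a compact convex set with support function $z\mapsto(\int|\langle z,\xi\rangle|^qd\mathsf m)^{1/q}$. This has two consequences. First, $V$ is continuous under weak convergence of the measures. Second, multiplying the kernel by bounded factors $a(\xi),b(\zeta)\ge0$ changes its value to $V(a^q\mathsf m,b^q\mathsf n)$. That value is continuous under bounded almost everywhere convergence of $a$ and $b$.

**Proposition 3.2.** *Suppose $V(\mathsf m,\mathsf n)=1$ and $\langle\xi,\zeta\rangle\ge0$ almost everywhere. Then there are continuous maps $h,l$ from $S$ to the $\ell_1$ unit ball of some $\mathbb R^N$, and continuous functions $u_c,v_c\ge0$ for $c\le k$, such that*
$$\langle h(\xi),l(\zeta)\rangle=\langle\xi,\zeta\rangle\sum_cu_c(\xi)v_c(\zeta)\quad\text{for all }\xi,\zeta\in S,\tag{7}$$
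$$V\big((1+\langle s,h\rangle)^q\mathsf m,\ (1-\langle s,l\rangle)^q\mathsf n\big)<1\quad\text{for all }s\in\{\pm1\}^N.\tag{8}$$

*Proof.* We first split the kernel into blocks. Discard the rows $\xi$ and columns $\zeta$ along which it vanishes almost everywhere. Whenever a remaining block is block diagonal up to null sets, split it. The vectors $\int_{X_c}\xi\,d\mathsf m$ and $\int_{Y_{c'}}\zeta\,d\mathsf n$ have nonzero inner product exactly when $c=c'$. The process therefore ends with at most $k$ irreducible blocks $X_c\times Y_c$. The value $V$ is a monotone, homogeneous function of the block values, so it decreases strictly if all of them do.

Next we treat one block. Scale $\mathsf m$ so that the block has value one, and take maximizers $A,B\ge0$. Equality in Hölder's inequality gives
$$\int\langle\xi,\zeta\rangle B\,d\mathsf n=A(\xi)^{P-1},\qquad\int\langle\xi,\zeta\rangle A\,d\mathsf m=B(\zeta)^{P-1}.$$
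Hence the kernel vanishes on $\{A=0\}\times\{B>0\}$ and on $\{A>0\}\times\{B=0\}$. Irreducibility implies $A,B>0$ almost everywhere. Put
$$\mu=A^P\mathsf m,\qquad\nu=B^P\mathsf n,\qquad T(\xi,\zeta)=\langle\xi,\zeta\rangle A(\xi)^{1-P}B(\zeta)^{1-P}.$$
Both marginal integrals of $T$ equal one, so $T$ is a contraction on $L^2$. It has rank at most $k$, and its singular functions have the form $f_i=\langle z_i,\xi\rangle A^{1-P}$ and $g_i=\langle z_i',\zeta\rangle B^{1-P}$. We may take $f_1=g_1=1$. If $\sigma_2=1$, then $\iint T\,(f_2-g_2)^2d\mu\,d\nu=0$, and the sets $\{f_2>0\}$ and $\{g_2>0\}$ split the block. Thus $\sigma_2<1$.

Fix $\epsilon$ from Proposition 3.1, and define
$$L\xi=(\sqrt{\sigma_i}\langle z_i,\xi\rangle)_i,\quad L'\zeta=(\sqrt{\sigma_i}\langle z_i',\zeta\rangle)_i,\quad u=\epsilon\mathbf 1_{X_\epsilon}A^{1-P},\quad v=\epsilon\mathbf 1_{Y_\epsilon}B^{1-P}.$$
The maps $h=uL\xi$ and $l=vL'\zeta$ have $\ell_1$ norm at most $1/2$. Writing the test functions as $A\alpha$ and $B\beta$, Proposition 3.1 gives (8) for this block. Capping $u$ and $v$ at a large constant preserves (8), so we may assume they are bounded.

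So far $\langle L\xi,L'\zeta\rangle=\langle\xi,\zeta\rangle$ is known only almost everywhere on the block. Write $\langle\xi,\zeta\rangle-\langle L\xi,L'\zeta\rangle=\langle\xi,D\zeta\rangle$. Let $\Pi,\Pi'$ be the orthogonal projections onto the smallest subspaces carrying the two restricted measures. Then $\Pi D\Pi'=0$. Append the coordinates
$$\big(R(I-\Pi)\xi,\ D^\top\Pi\xi/R\big)\ \text{ to }L\xi,\qquad\big(D\zeta/R,\ R(I-\Pi')\zeta\big)\ \text{ to }L'\zeta.$$
Now $\langle L\xi,L'\zeta\rangle=\langle\xi,\zeta\rangle$ everywhere. The new coordinates are $O(1/R)$ almost everywhere on the block. For large $R$, inequality (8) persists and $h,l$ have $\ell_1$ norm at most one almost everywhere.

Last, extend each $u_c,v_c$ by zero outside its block and concatenate the maps of all blocks. Approximate $u_c,v_c$ almost everywhere by continuous nonnegative functions. Divide the resulting $u_c$ by $\max(1,\|h\|_1)$ and the $v_c$ by $\max(1,\|l\|_1)$. Identity (7) holds by construction, and (8) holds for a sufficiently close approximation. ∎

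**Corollary 3.3.** *There are $\kappa<1$ and $C$, depending only on $k$ and $q$, such that every nonnegative $\psi$ of rank at most $k$ can be written as*
$$\psi=\mathbb E_s\psi_s+\sum_{c\le k}\psi\circ\omega_c.$$
*Here $\mathbb E_s$ is a finite average, all $\psi_s$ and $\omega_c$ are rescalings of $\psi$, and $V(\psi_s)\le\kappa V(\psi)$ and $\|\omega_c\|_{\max}\le C$.*

*Proof.* The pairs in Proposition 3.2 with both masses at most $k^q$ form a weakly compact set. The maps chosen for one pair satisfy (8), with a fixed margin, on a neighborhood of that pair. A finite subcover gives a common bound $\kappa<1$ in (8) and a common bound $C$ on $u_cv_c$.

Now assume $V(\psi)=1$ and delete zero rows and columns. Take the vectors of Proposition 2.1, with directions $\hat\xi_x,\hat\zeta_y\in S$. The measures $\mathsf m=\sum_x|\xi_x|^q\delta_{\hat\xi_x}$ and $\mathsf n=\sum_y|\zeta_y|^q\delta_{\hat\zeta_y}$ belong to the compact set. Put
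$$(\psi_s)_{xy}=(1+\langle s,h(\hat\xi_x)\rangle)\,\psi_{xy}\,(1-\langle s,l(\hat\zeta_y)\rangle),\qquad(\omega_c)_{xy}=u_c(\hat\xi_x)\langle\hat\xi_x,\hat\zeta_y\rangle v_c(\hat\zeta_y).$$
The left side of (8) is $V(\psi_s)$. Averaging over uniform signs and using (7) gives the identity. ∎

### 3.3 Bounding the Norm

We can now prove the main positive result.

**Proposition 3.4.** *Under (3), we have $\Gamma_q(k)<\infty$.*

*Proof.* Fix $\psi\ge0$ of rank at most $k$. Let
$$M_j=\sup\|\varphi\circ\omega_1\circ\cdots\circ\omega_j\|_{+,q},$$
where all factors range over rescalings of $\psi$ with $V(\varphi)\le1$ and $\|\omega_i\|_{\max}\le1$. These products have entries in $[0,1]$, so $M_j\le r_1r_2<\infty$. Applying Corollary 3.3 to $\varphi$ gives $M_j\le\kappa M_j+kCM_{j+1}$. Hence
$$M_0\le\Big(\frac{kC}{1-\kappa}\Big)^{2k}M_{2k}.$$
By Proposition 2.1, $\varphi=(u\otimes v)\circ\omega_0$ with $\|u\|_q\|v\|_q\le k^2$. The entrywise geometric mean $\omega$ of $\omega_0,\dots,\omega_{2k}$ is again a rescaling of $\psi$ with entries in $[0,1]$. The product defining $M_{2k}$ is thus $(u\otimes v)\circ\omega^{2k+1}$. By (2) and Proposition 2.3, $M_{2k}\le k^2(8k4^k)^{2k+1}$. The result follows from $\|\psi\|_{+,q}\le M_0V(\psi)\le M_0\|\psi\|_q$. ∎

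## 4 Sharpness of the Bounds

Let $\mathbb F$ be the complex numbers or the quaternions, with real dimension $c\in\{2,4\}$, and let $d\ge3$. Write points of the cube $\Omega=[-1,1]^{c(d-1)}$ as $x=(x_0,x')\in\mathbb F\times\mathbb F^{d-2}$. Define
$$z(x,y)=x_0+y_0+x'y',\qquad\Psi(x,y)=|z(x,y)|^2,$$
where $x'y'=\sum_jx_j'y_j'$. With $X=(x_0,1,x')$ and $Y=(1,y_0,y')$, we have $\Psi=\operatorname{Re}\sum_{i,j}(\bar X_iX_j)(Y_j\bar Y_i)$. This is a real bilinear pairing of Hermitian $d\times d$ matrices, so $\Psi$ has rank at most $d+cd(d-1)/2$. We consider two cases:

- **(a)** $\mathbb F=\mathbb H$, $d=3$ and $q=2$. The rank is at most 15.
- **(b)** $\mathbb F=\mathbb C$, $d\ge5$ and $2/d<1-1/q\le1/2$. The rank is at most $d^2$.

### 4.1 Profiles of Rank-1 Kernels

For $a,b\in L^q(\Omega)$, extended by zero, let $G_{a,b}$ be the density on $\mathbb F$ of the image of $a(x)b(y)\,dx\,dy$ under $z$. The next estimate follows the standard Fourier argument for Radon transforms (see Stein, 1993).

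**Proposition 4.1.** *In both cases $G_{a,b}$ is twice continuously differentiable, and $\|G_{a,b}\|_{C^2}\le C\|a\|_q\|b\|_q$.*

*Proof.* Let $\tilde a,\tilde b$ be the Fourier transforms in $x_0,y_0$. Then
$$\widehat G_{a,b}(\theta)=\iint\tilde a(\theta,x')\tilde b(\theta,y')e^{-2\pi i\langle\theta,x'y'\rangle}dx'dy'.$$
We have $\langle\theta,x_j'y_j'\rangle=\langle\theta\bar y_j',x_j'\rangle$, and $y'\mapsto(\theta\bar y_j')_j$ is $|\theta|$ times an isometry of $\mathbb R^{c(d-2)}$. Plancherel's theorem gives
$$|\widehat G_{a,b}(\theta)|\le|\theta|^{-c(d-2)/2}\|\tilde a(\theta,\cdot)\|_2\|\tilde b(\theta,\cdot)\|_2.$$
By Cauchy–Schwarz and Plancherel in $\theta$,
$$\int|\theta|^{c(d-2)/2}|\widehat G_{a,b}(\theta)|\,d\theta\le\|a\|_2\|b\|_2.\tag{9}$$
Low frequencies are controlled by $|\widehat G_{a,b}|\le\|a\|_1\|b\|_1$. In case (a) the exponent in (9) is two, which proves the claim.

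In case (b), split $G_{a,b}$ smoothly into pieces with $|\theta|\approx2^j$. Derivatives of order at most two of the $j$-th piece are bounded pointwise by $C2^{4j}\|a\|_1\|b\|_1$. By (9) they are also bounded by $C2^{(4-d)j}\|a\|_2\|b\|_2$. Riesz–Thorin interpolation gives the bound $C2^{(4-2d(1-1/q))j}\|a\|_q\|b\|_q$, which is summable over $j\ge0$. ∎

**Proposition 4.2.** *If $a,b\ge0$ and $G_{a,b}(0)=0$, then the gradient and Hessian of $G_{a,b}$ vanish at zero.*

*Proof.* We have
$$G_{a,b}(0)=\int a(x_0,x')\,b(-x_0-x'y',y')\,dx_0\,dx'\,dy'.\tag{10}$$
For bounded $a,b$ this follows from continuity of translation in $L^1$. It extends to all $a,b\ge0$ by truncation and Proposition 4.1.

Let $x^*$ and $y^*$ be Lebesgue density points of $\{a>0\}$ and $\{b>0\}$, and suppose $z(x^*,y^*)=0$. Draw $x_0,x',y'$ independently and uniformly from balls of radius $\eta$ around the corresponding coordinates of $x^*,y^*$. Set $y_0=-x_0-x'y'$. Then $x$ and $y$ lie within $O(\eta)$ of $x^*$ and $y^*$, and each has density $O(\eta^{-c(d-1)})$. Thus $a(x)b(y)>0$ with probability tending to one as $\eta\to0$. This makes (10) positive, a contradiction.

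Now exhaust $\{a>0\}$ and $\{b>0\}$, up to null sets, by compact sets $A_j$ and $B_j$ of density points. On $A_j\times B_j$ the function $z$ is bounded away from zero. Hence $G_{a\mathbf 1_{A_j},b\mathbf 1_{B_j}}$ vanishes near zero. These functions converge to $G_{a,b}$ in $C^2$ by Proposition 4.1. ∎

### 4.2 Thresholds in the Rank and the Exponent

The profile of $\Psi$ vanishes at zero but has a nonzero Hessian there. This rules out a bounded decomposition.

**Proposition 4.3.** *We have $\Gamma_2(15)=\infty$. In case (b), we have $\Gamma_q(d^2)=\infty$.*

*Proof.* Suppose the relevant supremum is finite. Sample $\Psi$ on finer and finer uniform grids, and view the resulting matrices as step functions $\Psi_j\to\Psi$. Let $\mathcal K$ be the nonnegative part of the unit ball of $L^q(\Omega)$, which is compact and metrizable in the weak topology. By assumption $\Psi_j=\int a\otimes b\,d\Lambda_j$ for positive measures $\Lambda_j$ on $\mathcal K^2$ of bounded mass. Pass to a weak limit $\Lambda$.

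For continuous $F$, the map $(a,b)\mapsto\iint F(x,y)a(x)b(y)$ is continuous on $\mathcal K^2$, since $F$ is a uniform limit of finite sums of products. Testing with all continuous functions of $z(x,y)$ gives
$$|z|^2G_{1,1}(z)=\int G_{a,b}(z)\,d\Lambda(a,b).$$
Both sides are continuous by Proposition 4.1, so this holds for every $z$.

Setting $z=0$ shows that $G_{a,b}(0)=0$ for almost every pair. For these pairs, Propositions 4.1 and 4.2 show that $G_{a,b}(z)/|z|^2$ is uniformly bounded and tends to zero with $z$. Dominated convergence gives $G_{1,1}(0)=0$. But $G_{1,1}(0)>0$ by (10). ∎

**Corollary 4.4.** *The following statements hold.*

1. *$\Gamma_2(k)<\infty$ if and only if $k\le14$.*
2. *The ratio $\|\psi\|_+/\|\psi\|_{\max}$ is unbounded on nonnegative matrices of rank at most 15.*
3. *For $k\ge16$, the critical exponent $q_k=\sup\{q:\Gamma_q(k)<\infty\}$ satisfies*
$$\frac{2\sqrt{k-1}}k\le1-\frac1{q_k}\le\frac2{\lfloor\sqrt k\rfloor}.$$

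*Proof.* Since $2\sqrt{13}/14>1/2$, condition (3) holds for $q=2$ and $k=14$. All three statements now follow from Propositions 3.4 and 4.3, Corollary 2.2, and monotonicity in $k$. ∎

*Remark 4.5.* The case $q=2$ of (1) is the lower bound on nonnegative rank of Fawzi and Parrilo (2015). By the corollary, it never exceeds an absolute constant on slack matrices of polytopes of dimension at most 13, however their rows and columns are rescaled.

## 5 Approximation and Completion

No radius $\lambda$ depending only on $k\ge15$ makes $\mathcal C_\lambda$ contain every rank-$k$ matrix with entries in $[0,1]$. We next measure how close it comes. Below, $C_k$ and $c_k$ denote positive constants depending only on $k$.

### 5.1 Approximation Guarantees

**Proposition 5.1.** *Let $\psi$ have entries in $[0,1]$ and rank at most $k$, where $k\ge4$. For any probability vectors $\mu,\nu$ and any $\lambda\ge1$, there is $\varphi\in\mathcal C_\lambda$ with $\varphi\le\psi$ and*
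$$\mathbb E_{\mu\otimes\nu}(\psi-\varphi)^2\le\mathbb E_{\mu\otimes\nu}(\psi-\varphi)\le C_k\lambda^{-1/\sqrt k}.$$

*Proof.* Delete indices of probability zero. The exponent $q=1+2/\sqrt k$ satisfies (3). Apply Proposition 3.4 to $(\mu\otimes\nu)^{1/q}\circ\psi$. This gives $\psi=\sum_iw_ia_i\otimes b_i$, where $a_i,b_i\ge0$ have unit norm in $L^q(\mu),L^q(\nu)$ and $\sum_iw_i\le\Gamma:=\Gamma_q(k)$.

Obtain $\varphi$ by capping each $a_i$ and $b_i$ at $R=\sqrt{\lambda/\Gamma}$. Then $\|\varphi\|_+\le\lambda$. Capping reduces the mean of a factor by at most $R^{1-q}$, and each mean is at most one. Hence $\mathbb E(\psi-\varphi)\le2\Gamma R^{1-q}$. ∎

**Corollary 5.2.** *Let $\psi\ge0$ have rank at most $k$, where $k\ge4$. For each integer $K\ge1$, there is $\varphi$ with $\operatorname{rank}_+(\varphi)\le K$ and*
$$\|\psi-\varphi\|_F^2\le C_kK^{-1/(\sqrt k+1)}\|\psi\|_F^2.$$

*Proof.* Write $\psi=(u\otimes v)\circ\omega$ by Proposition 2.1 with $q=2$. Apply Proposition 5.1 to $\omega$ with $\mu\propto u^2$ and $\nu\propto v^2$. The approximant is a convex combination of rank-1 matrices with entries in $\{0,\lambda\}$. Following Maurey's sampling argument, average $K$ independent draws from this combination. Each entry then has variance at most $\lambda/K$. Take $\lambda=K^{\sqrt k/(\sqrt k+1)}$ and multiply back by $u\otimes v$. ∎

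### 5.2 Optimality of the Approximation Exponent

**Proposition 5.3.** *There is an absolute constant $C_0$ with the following property. For $k\ge210$ and $\lambda\ge1$, some matrix of rank at most $k$ with entries in $[0,1]$ has mean squared distance at least $c_k\lambda^{-C_0/\sqrt k}$ from $\mathcal C_\lambda$ and from every matrix of nonnegative rank at most $\lambda$.*

*Proof.* Let $M\ge3$ be the largest integer for which $d=2M+4$ satisfies $d(2d+1)\le k$. Then $M-2=\Theta(\sqrt k)$. In this proof, constants $C$ depend only on $M$. For $x=(x',x'')$ and $y=(y',y'')$ in $[-\frac12,\frac12]^{2d}$, let $z=x'\cdot y'+x''\cdot y''$. The kernel $z^2$ has rank at most $d(2d+1)$. Define $G_{a,b}$ as before, using this $z$.

We first write $G_{a,b}$ as an average of convolutions. Fix $a,b\ge0$ and $(x'',y')$. Let $F$ be the density of $x'\cdot y'$ under $a(x)\,dx'$, and let $H$ be the density of $x''\cdot y''$ under $b(y)\,dy''$. Both are supported in $[-d,d]$, and $G_{a,b}=\mathbb E(F*H)$ over uniform $(x'',y')$. Plancherel's theorem gives $\mathbb E|\widehat F(\theta)|^2\le\min(1,|\theta|^{-d})\|a\|_2^2$. This is integrable against $(1+|\theta|)^{2M+2}$, so Sobolev embedding yields
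$$\mathbb E\|F\|_{C^M}^2\le C\|a\|_2^2,\qquad\mathbb E\|H\|_{C^M}^2\le C\|b\|_2^2.$$

Next consider an interval $I$ of length $\eta\le1$. For $f,g\in C^M$ and $j\le2$,
$$\eta^j\sup_I|f^{(j)}|\le\frac C\eta\int_I|f|+C\eta^M\|f\|_{C^M},\tag{11}$$
$$\eta^2\sup_I|f'g'|\le\frac C\eta\int_I|fg|+C\eta^M\|f\|_{C^M}\|g\|_{C^M}.\tag{12}$$
For polynomials of degree below $M$, both hold without the last term. This follows by scaling and compactness, since a product of nonzero polynomials is nonzero. Taylor approximation gives the general case.

Apply (12) to $F(t)$ and $H(-t)$, sum over intervals covering $[-d,d]$, and take expectations. We obtain
$$\eta^2|G_{a,b}''(0)|\le CG_{a,b}(0)+C\eta^M\|a\|_2\|b\|_2.\tag{13}$$

Now suppose $\sum_ia_i\otimes b_i$ is within $\epsilon$ of $z^2$ in $L^2$, with $a_i,b_i\ge0$ and $\sum_i\|a_i\|_2\|b_i\|_2\le C\lambda$. The function $f=\sum_iG_{a_i,b_i}-z^2G_{1,1}$ satisfies $\|f\|_1\le\epsilon$ and $\|f\|_{C^M}\le C\lambda$. By (13) and then (11),
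$$2\eta^2G_{1,1}(0)\le\eta^2|f''(0)|+Cf(0)+C\lambda\eta^M\le C(\epsilon/\eta+\lambda\eta^M).$$
Here $G_{1,1}(0)>0$, because $G_{1,1}$ is the convolution of a symmetric density with itself. Taking $\eta$ to be a small multiple of $\lambda^{-1/(M-2)}$ gives $\epsilon\ge c_k\lambda^{-3/(M-2)}$.

Last, sample $z^2/d^2$ on a grid fine enough that the discretization error is negligible against this bound. Every element of $\mathcal C_\lambda$ meets the assumed bound on $\sum_i\|a_i\|_2\|b_i\|_2$. So does every matrix of nonnegative rank at most $\lambda$ within $L^2$ distance one, since each of its terms has norm at most two. ∎

### 5.3 Statistical Guarantees

Suppose we observe $n$ independent copies of $(x,y,w)$, where $(x,y)\sim\mu\otimes\nu$, $|w|\le1$ and $\mathbb E[w\mid x,y]=\psi_{xy}$. Let $\widehat\psi$ be the least squares estimate over $\mathcal C_\lambda$. For a confidence parameter $\delta$, put
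$$\tau=\max\Big\{\sqrt{(r_1+r_2)/n},\ \log(1/\delta)/n\Big\}.$$

**Corollary 5.4.** *Suppose $\psi\ge0$ has rank at most $k$, where $k\ge4$, and $\tau\le1$. With $\lambda=\tau^{-\sqrt k/(2\sqrt k+1)}$, we have*
$$\mathbb E_{\mu\otimes\nu}(\widehat\psi-\psi)^2\le C_k\tau^{1/(2\sqrt k+1)}$$
*with probability at least $1-4\delta$.*

*Proof.* We use the convex aggregation bound of Lecué (2013), as stated in Proposition 4.1 of Bugg et al. (2021). For $\lambda\ge1$, it gives with this probability
$$\mathbb E(\widehat\psi-\psi)^2\le\min_{\varphi\in\mathcal C_\lambda}\mathbb E(\varphi-\psi)^2+C\lambda^2\tau,$$
where $C$ is absolute. Proposition 5.1 bounds the first term. ∎

*Remark 5.5.* This describes the estimator of Bugg et al. when its nonnegative rank assumption is dropped. Estimators designed for ordinary matrix rank have faster rates.

## 6 Conclusion

Ordinary rank controls the nonnegative nuclear norm exactly up to rank 14. At large rank $k$, it controls the $\ell_q$ gauge norms up to the critical exponent $1+(2+o(1))/\sqrt k$. It does not control the original norm from rank 15 on, and the balls of that norm approximate with error exponent $\Theta(1/\sqrt k)$.

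Three questions remain. The constants in our upper bounds come from compactness and are not explicit. We have not determined the smallest rank at which $\Gamma_\infty$ is infinite, only that it is at most 15. Finally, the negative results extend to tensors of every order by adding all-ones factors, but our upper bounds are proved only for order two.
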